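# Sparse symmetric eigenpairs at nearly the cost of sparse direct solves

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We prove that, up to polylogarithmic factors, any $m$ consecutive eigenpairs of a sparse real symmetric matrix can be computed at the cost of one sparse Cholesky factorization and $m$ triangular solves. The algorithm is randomized, its cost is counted in bit operations, and accuracy is measured relative to the norm of the matrix. Nothing is assumed about the separation of the eigenvalues. The computed vectors are numerically orthogonal, yet the cost has no separate orthogonalization or Rayleigh–Ritz term.

As a consequence, all $n$ eigenpairs of a matrix with a planar graph are obtained in $\tilde O(n^2)$ operations with classical arithmetic, which is nearly the size of the output. With fast matrix multiplication the same bound holds for three-dimensional meshes with $O(n^{2/3})$ separators, and in both cases all the eigenvalues are obtained in subquadratic time. If the matrix is moreover positive definite, has a nearly linear time solver and has eigenvalues of Weyl-type growth, its $m$ leftmost eigenpairs cost $\tilde O(nm)$ for every $m$.

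**Keywords:** Eigenvalues, sparse symmetric matrix, spectrum slicing, spectral preconditioner, nested dissection, bit complexity.

## 1. INTRODUCTION

Vibration analysis, electronic structure calculations and spectral methods on graphs call for many eigenpairs of a large sparse symmetric $n\times n$ matrix $A$. Ideally, each additional eigenpair should cost no more than an additional right-hand side in a linear system. In practice its cost grows when the eigenvalues are clustered, and also with the number $m$ of eigenpairs being sought.

Bergamaschi and Martínez [1] address these difficulties by running an eigensolver in two stages. The first stage produces rough eigenvectors. The second uses them as starting vectors, and uses a sliding window of them to correct a Cholesky-type preconditioner. Their bounds depend on the relative gaps between eigenvalues. The window must also be kept short, since each of its vectors adds $O(n)$ operations to every application of the preconditioner.

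The same conflict appears when complete factorizations are used, as in shift-and-invert Lanczos [2], spectrum slicing [3] and contour integral methods [4, 5]. Short windows require many factorizations, whereas a window of $p$ eigenpairs requires $O(np^2)$ operations to orthogonalize a basis and form the Ritz vectors. On a two-dimensional mesh the best compromise costs $n^{9/4}$ for the whole spectrum. Sketched eigensolvers [6, 7] make orthogonalization cheaper, but still form the eigenvectors as dense combinations of stored vectors.

For tridiagonal matrices, a cost proportional to the output is the achievement of the MRRR algorithm [8]. Structured divide-and-conquer [9] finds all eigenvalues of a matrix of off-diagonal rank $r$ in about $nr^2$ operations, and each explicit eigenvector in about $nr$. On a two-dimensional mesh this gives $n^{5/2}$ in total. Without using sparsity, diagonalization takes nearly matrix multiplication time [10, 11].

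In this paper we show that the ideal cost is attained, up to polylogarithmic factors, for every sparsity pattern. Let $F$ be the operation count of a sparse Cholesky factorization with the pattern of $A$, and let $N$ be the number of nonzeros in the factor. We give a randomized algorithm that computes any $m$ consecutive eigenpairs to accuracy $\varepsilon\|A\|$ in

$$(F+mN)\,\log^{O(1)}(n/\varepsilon)$$

bit operations, in a workspace of $N\log^{O(1)}(n/\varepsilon)$ bits. To our knowledge this bound is new, and so is the nearly quadratic bit complexity that follows for the diagonalization of mesh matrices.

Counting bits is essential here. In exact arithmetic, $n$ Lanczos steps tridiagonalize a sparse matrix in $O(n^2)$ operations, but with short words the Lanczos vectors lose orthogonality.

We retain the two stages and the windows of [1], and change what passes between the stages. The first stage keeps no approximate eigenvectors. It keeps a small coefficient matrix that specifies one starting vector for each eigenpair. The second stage applies the same filter again, and each starting vector turns into an eigenvector without reference to the others. A window can then hold $F^{1/3}$ eigenpairs. The inequality $F^{2/3}\le2N$, valid for every sparsity pattern, shows that this is enough to pay for its factorizations.

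Several ingredients are known. Repeating a recurrence to avoid storing it is classical for the Lanczos method [12], and implicit sketched bases are used for preconditioning in [13]. The small problem is a Nyström approximation [14] of a filter of the kind used in [4, 5]. Random perturbations are used to separate eigenvalues in [10, 15]. Sampling columns of a spectral projector is related to [16].

The paper is organized as follows. Section 2 states the problem and recalls sparse elimination. Section 3 analyzes one spectral window. Section 4 presents the algorithm and the main theorem. Section 5 treats matrices with small separators, including shifted systems and leftmost eigenpairs. Section 6 compares the bounds with those of other methods, and Section 7 concludes.

## 2. THE EIGENVALUE PROBLEM AND SPARSE ELIMINATION

Let $A$ be real symmetric, scaled so that its spectral norm satisfies $\|A\|\le1$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. We are given $\varepsilon\in(0,1/2)$ and integers $j_0\ge0$, $m\ge1$ with $j_0+m\le n$. We seek $\tilde\Lambda=\operatorname{diag}(\tilde\lambda_1,\dots,\tilde\lambda_m)$ and $\tilde V\in\mathbb R^{n\times m}$ such that

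$$|\tilde\lambda_i-\lambda_{j_0+i}|\le\varepsilon,\qquad \|A\tilde V-\tilde V\tilde\Lambda\|\le\varepsilon,\qquad \|\tilde V^\top\tilde V-I\|\le\varepsilon. \tag{1}$$

We write $\ell=\log(n/\varepsilon)$, and $\tilde O(\cdot)$ hides a fixed power of $\ell$. Operations are bit operations on a random access machine. Numbers are held in fixed point with $O(\ell)$ bits, except in Section 5.2, where $O(\ell^2)$ bits are used.

By $\omega\in(2,3]$ we denote any exponent such that integer matrices of order $s$ can be multiplied in $s^\omega$ operations, up to a factor polynomial in $\log s$ and the word length. Classical multiplication gives $\omega=3$, and $\omega=2.372$ is admissible [17].

### 2.1. Known results

We use three published facts.

**(K1) Dense diagonalization** [11]; see also [10]. Let $K$ be Hermitian of order $s$ with $\|K\|\le1$. One can compute $U$ and a real diagonal $D$ with $\|K-UDU^*\|\le\xi$ and $\|U^*U-I\|\le\xi$ in $s^\omega\log^{O(1)}(s/\xi)$ operations, with failure probability at most $\xi$.

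This also provides inverse square roots, inertia, and general inverses $P^{-1}=(P^*P)^{-1}P^*$, with polylogarithmic dependence on the condition number. When $K$ is real, an eigenvector for a separated eigenvalue is made real by removing the phase of its largest entry. For $\omega=3$ the workspace is $s^2$ words, up to logarithmic factors.

**(K2) Minami's estimate** [18, 19]. Add to a fixed real symmetric matrix of order $n$ a diagonal matrix with independent entries having a common density bounded by $\beta$. An interval of length $h$ then contains two or more eigenvalues with probability at most $\frac{\pi^2}{2}(\beta nh)^2$.

**(K3) Sparse embeddings** [20]. Given $r$ and $\xi$, one can draw $\Omega\in\mathbb R^{n\times s}$ with $s=O(r\log(r/\xi))$, whose rows have unit norm and $O(\log(r/\xi))$ nonzeros. On any fixed subspace of dimension $r$, it satisfies $\|\Omega^\top x\|\ge\|x\|/2$ for all $x$, with probability at least $1-\xi$.

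### 2.2. Separating the eigenvalues

We number the unknowns in the elimination order to be used in Section 2.3. Let $g$ be the largest power of two not exceeding $2^{-18}\varepsilon^3/n^2$, and let $\eta$ be the largest power of two not exceeding $\varepsilon g/(48n^2)$.

**Lemma 2.1**
In time nearly linear in the size of $A$, one can form a symmetric matrix $H$ with $O(\ell)$-bit entries and no new off-diagonal nonzeros, and choose a grid $\mathcal G=\{u+ig/4:\ 0\le i<4/g\}$, such that with probability at least $1-\varepsilon/2$:

(a) $\|8H-4I-A\|\le\varepsilon/3$, and the spectrum of $H$ lies in $[1/4,3/4]$;

(b) consecutive eigenvalues of $H$ differ by at least $g$;

(c) every point of $\mathcal G$ is at distance at least $\eta$ from the eigenvalues of all leading principal submatrices of $H$, including $H$ itself.

*Proof*
Let $D$ be diagonal with independent entries uniform in $[0,\varepsilon/4]$, and put $H_0=\frac12I+\frac18(A+D)$. Two eigenvalues of $H_0$ at distance less than $2g$ lie together in one of the $1/(2g)$ intervals $[2gi,2gi+4g]$. By (K2) with $\beta=32/\varepsilon$, this event has probability at most $4096\pi^2n^2g/\varepsilon^2<\varepsilon/4$.

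Define $H$ by truncating the entries of $A$ and $D$ so that $\|H-H_0\|\le g/2$. Only $O(\ell)$ bits of each entry are needed. This gives (b), and it gives (a) because $\varepsilon/4+4g\le\varepsilon/3$.

Choose $u$ uniformly among the $g/(4\eta)$ multiples of $\eta$ in $[0,g/4)$. Each of the at most $n^2$ eigenvalues in (c) excludes at most two choices. Hence (c) fails with probability at most $8n^2\eta/g\le\varepsilon/6$. ∎

From now on we assume (a)–(c). It suffices to compute the eigenvalues $\mu_j$ and the unit eigenvectors of $H$, up to sign, with errors at most $\zeta\le\varepsilon/(30n)$. Indeed, with $\tilde\lambda=8\tilde\mu-4$, the three quantities in (1) are then at most $\varepsilon/3+8\zeta$, $\varepsilon/3+11n\zeta$ and $3n\zeta$.

### 2.3. Solution of the shifted systems

An *elimination scheme* is a partition of the indices into consecutive pivot blocks. The *front* of step $t$ consists of its pivot block and the neighbors of that block in the current graph. The step removes the pivot block and makes the rest of the front a clique. Let $f_t$ be the size of the front. We consider two cases:

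$$\begin{aligned}&\text{scalar scheme (single pivots, }\omega=3\text{):}&&F=\sum_tf_t^2,&&N=\sum_tf_t;\\ &\text{block scheme:}&&F=\sum_tf_t^{\omega},&&N=\sum_tf_t^{\omega-1}.\end{aligned} \tag{2}$$

In the scalar case these are the usual operation count and size of the Cholesky factor. In both cases $n\le N\le F$, and

$$F^{1-1/\omega}\le 2N. \tag{3}$$

For a block scheme, (3) follows from the vector norm inequality $\|f\|_\omega\le\|f\|_{\omega-1}$. For a scalar scheme, every front is a clique of the filled graph, and $N$ counts the vertices and edges of that graph. Hence $f_t^2\le2N$ and $F\le\sqrt2\,N^{3/2}$.

**Lemma 2.2**
Let $z\in\mathbb C$ satisfy $\operatorname{Re}z\in\mathcal G$ and $|z|\le2^{O(\ell)}$. Then $H-zI$ can be factorized in $\tilde O(F)$ operations. With this factorization, $s$ systems with right-hand sides of norm $2^{O(\ell)}$ can be solved to any prescribed error $2^{-O(\ell)}$ in $\tilde O(F+sN)$ operations. A single system costs $\tilde O(N)$ in a scalar scheme and $\tilde O(\sum f_t^2)$ in a block scheme.

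For $\sigma\in\mathcal G$, the number $\nu(\sigma)$ of eigenvalues of $H$ below $\sigma$ can be computed in $\tilde O(F)$ operations.

*Proof*
The operation counts of the scalar scheme are standard. A block step costs $\tilde O(f_t^\omega)$, and its application to $s$ vectors costs $\tilde O(\lceil s/f_t\rceil f_t^\omega)$. It remains to show that $O(\ell)$ bits suffice, without pivoting.

Put $M=H-zI$ and let $E=E^\top$ satisfy $\|E\|\le\eta/2$. By Lemma 2.1(c), each leading principal submatrix of $M+E$ has an inverse of norm at most $2/\eta$. The inverse of a pivot block is a submatrix of one of these inverses. Therefore all inverse pivots, Schur complements and multipliers of $M+E$ have norm $2^{O(\ell)}$.

Perform each step with absolute error at most $\xi\le\eta/(2n)$, preserving symmetry. An error in a Schur complement can be charged to the same positions of $M$, and this leaves the earlier pivots and multipliers unchanged. By induction, the computed pivots are those of an exact factorization

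$$M+E=LDL^\top,\qquad\|E\|\le n\xi,$$

and the computed multipliers are within $\xi$ of its multipliers.

The matrices $L$, $D$, $D^{-1}$ and $L^{-1}=DL^\top(M+E)^{-1}$ have norm $2^{O(\ell)}$, independently of $\xi$. Errors in a substitution amount to a perturbation of its right-hand side. The error in a solution is therefore $2^{O(\ell)}\xi$ for small $\xi$, and a suitable $\xi=2^{-O(\ell)}$ suffices.

For $z=\sigma$ all the data are real, and $M+E$ has the same inertia as $M$. This inertia is the sum of the inertias of the pivot blocks, which are found by (K1). ∎

## 3. TWO-STAGE COMPUTATION OF A SPECTRAL WINDOW

A *window* is an interval $(\sigma,\sigma')$ with endpoints in $\mathcal G$. Lemma 3.1 expresses its spectral projector through a few shifted systems. Lemma 3.2 extracts eigenvectors from a filter, and Theorem 3.1 combines the two.

**Assumptions and notation**

- The *filter* $\Phi$ is a symmetric matrix with orthonormal eigenvectors $u_i$ and eigenvalues $1\ge\phi_1\ge\dots\ge\phi_n\ge\phi_{n+1}:=0$.
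- For some $p\le r\le n$ and $\rho>0$, and a matrix $\Omega\in\mathbb R^{n\times s}$,

$$\phi_i-\phi_{i+1}\ge\rho\qquad(i=1,\dots,p), \tag{A.1}$$

$$\|\Omega^\top x\|\ge\tfrac12\|x\|\qquad\text{for all }x\in\operatorname{span}\{u_1,\dots,u_r\}. \tag{A.2}$$

- Given $\delta>0$, the *first stage* forms the $s\times s$ matrices

$$K=\Omega^\top\Phi\Omega+\delta I,\qquad W=K^{-1/2}\,(\Omega^\top\Phi^2\Omega)\,K^{-1/2}. \tag{4}$$

 It computes the $p$ largest eigenvalues $w_1\ge\dots\ge w_p$ of $W$ and unit eigenvectors $y_i$, and sets $c_i=K^{-1/2}y_i/\sqrt{w_i}$.

- The *second stage* computes

$$x_i=\Phi\,(\Omega c_i),\qquad i=1,\dots,p. \tag{5}$$

We begin with a standard sinc quadrature for the sign function.

**Lemma 3.1**
For every window and every $\xi=2^{-O(\ell)}$, there is a rational function

$$\chi(x)=\sum_k\frac{\alpha_k}{x-z_k},$$

real on the real axis, with $O(\ell^2)$ terms, $\operatorname{Re}z_k\in\{\sigma,\sigma'\}$ and $|\alpha_k|,|z_k|\le2^{O(\ell)}$. It differs from the indicator of $(\sigma,\sigma')$ by at most $\xi$ at every $x\in[0,1]$ whose distance from both endpoints is at least $\eta$.

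*Proof*
Let $0<h\le1$ and $t_k=e^{kh}$. For $\eta\le|y|\le1$,

$$\frac h\pi\sum_{k\in\mathbb Z}\Big(\frac{t_k}{y-\mathrm it_k}+\frac{t_k}{y+\mathrm it_k}\Big)=\operatorname{sign}(y)\,\frac h\pi\sum_{k\in\mathbb Z}\operatorname{sech}(kh-\ln|y|).$$

The Fourier transform of $\operatorname{sech}$ at frequency $\tau$ is $\pi\operatorname{sech}(\pi\tau/2)$. By Poisson summation, the right-hand side equals $\operatorname{sign}(y)+O(e^{-\pi^2/h})$. The terms with $|kh|>T$ contribute $O(e^{-T}/\eta)$.

Drop these terms, with $T=1/h=\ln(C_0/(\eta\xi))$ for a large constant $C_0$. Apply the resulting approximation to both terms of $\frac12[\operatorname{sign}(x-\sigma)-\operatorname{sign}(x-\sigma')]$. ∎

The next lemma is a form of the usual Nyström error bound [14], together with the sensitivity estimate that we need.

**Lemma 3.2**
Assume (A.1), (A.2) and

$$e:=(1+2\|\Omega\|)^2\phi_{r+1}+4\delta\le\rho/4.$$

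Then, for $i\le p$ and suitable signs of the $u_i$,

$$|w_i-\phi_i|\le e,\qquad\|x_i-u_i\|\le2e/\rho.$$

To obtain $w_i$, $c_i$ and $x_i$ within $\zeta<1$, up to sign, it suffices to perform each matrix operation of the two stages with error at most $\big(\zeta\delta\rho/(2+\|\Omega\|)\big)^{C_1}$, where $C_1$ is an absolute constant.

*Proof*
Put $Y=\Phi\Omega K^{-1/2}$ and $X=YY^\top$, so that $W=Y^\top Y$. Minimizing a quadratic function of $c$ shows that, for every $x$,

$$x^\top(\Phi-X)x=\min_c\ \big[(x-\Omega c)^\top\Phi(x-\Omega c)+\delta\|c\|^2\big]\ \ge0.$$

Let $\|x\|=1$ and $U=[u_1\dots u_r]$. By (A.2), the system $U^\top\Omega c=U^\top x$ has a solution with $\|c\|\le2$. For this $c$, the vector $x-\Omega c$ is orthogonal to $U$, so the bracket is at most $e$. Thus $\|\Phi-X\|\le e$.

The nonzero eigenvalues of $W$ and $X$ coincide, and Weyl's inequality gives $|w_i-\phi_i|\le e$. In particular $w_i\ge3\rho/4$. The vector $x_i=Yy_i/\sqrt{w_i}$ is a unit eigenvector of $X$, so $\|\Phi x_i-w_ix_i\|\le e$. All eigenvalues of $\Phi$ other than $\phi_i$ are at distance at least $3\rho/4$ from $w_i$. The sine of the angle between $x_i$ and $u_i$ is therefore at most $4e/(3\rho)$, which gives the second bound.

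For the last assertion, note that $K\succeq\delta I$. Each wanted eigenvalue of $W$ is at least $3\rho/4$ and is separated from the others by at least $\rho/2$. The two stages thus compose a bounded number of maps: products, an inverse square root, the extraction of separated eigenpairs, and scalings. Each has a Lipschitz constant polynomial in $(2+\|\Omega\|)/(\delta\rho)$, on a neighborhood of the exact data whose radius is the reciprocal of such a polynomial. ∎

**Theorem 3.1**
Suppose a window contains $p\ge1$ eigenvalues of $H$, and let $\zeta=2^{-O(\ell)}$. These eigenvalues and their eigenvectors can be computed within $\zeta$, with failure probability at most $\zeta$, in

$$\tilde O(F+pN+p^\omega)$$

operations. For a scalar scheme the workspace is $\tilde O(N+p^2)$.

*Proof*
Let $\Pi$ be the spectral projector of the window and take $\Phi=H\Pi$. Its nonzero eigenvalues are exactly the wanted ones. Hence (A.1) holds with $r=p$ and $\rho=g$, and $\phi_{r+1}=0$. Draw $\Omega$ by (K3), so that (A.2) holds with $s=\tilde O(p)$ and $\|\Omega\|\le\sqrt n$. With $\delta=\zeta g/16$, Lemma 3.2 gives the required accuracy with $O(\ell)$-bit words.

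By Lemma 3.1, $\Phi$ is within $\xi$ of

$$H\chi(H)=\sum_k\alpha_k\big(I+z_k(H-z_kI)^{-1}\big). \tag{6}$$

The first stage applies (6) to $2s$ vectors and the second stage to $p$ vectors. By Lemma 2.2 this costs $\tilde O(F+pN)$. Each product of $\Omega$ or $\Omega^\top$ with a vector costs $\tilde O(n)$, and $n\le N$. The dense computations cost $\tilde O(p^\omega)$.

In a scalar scheme the vectors can be processed one at a time. Only the $O(\ell^2)$ factorizations, the sparse matrix $\Omega$, a few vectors and a few matrices of order $s$ are stored. ∎

**Remark 3.1**
The order of the products matters. Evaluating $(\Phi\Omega)^\top(\Phi\Omega)$ or $(\Phi\Omega)[c_1\dots c_p]$ classically would cost $np^2$. In (4) and (5) the filter is applied again instead, so the dense $n\times s$ matrix $\Phi\Omega$ is never a factor in a dense product.

## 4. ALGORITHMIC ISSUES AND OVERALL COST

Two issues remain.

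1. *Location of the windows.* By Lemma 2.1, the count $\nu$ goes from $0$ to $n$ along $\mathcal G$ and increases by at most one between consecutive points. For any $j$, bisection finds $\sigma\in\mathcal G$ with $\nu(\sigma)=j$ in $O(\ell)$ evaluations of $\nu$.

2. *Length of the windows.* We choose $p$ so that the dense problem costs as much as a factorization.

The resulting procedure is Algorithm 1.

---

**Algorithm 1.** Two-stage eigensolver with implicit windows.

1. INPUT: $A$, an elimination scheme, $j_0$, $m$, $\varepsilon$.
2. Form $H$ and choose $\mathcal G$ as in Lemma 2.1.
3. Set $p:=\min\{m,\lceil F^{1/\omega}\rceil\}$. Divide the wanted indices into $\lceil m/p\rceil$ consecutive groups of size at most $p$.
4. FOR each group $\{j+1,\dots,j'\}$:
   - (a) Find $\sigma,\sigma'\in\mathcal G$ with $\nu(\sigma)=j$ and $\nu(\sigma')=j'$.
   - (b) Factorize $H-z_kI$ at the poles of Lemma 3.1, and draw $\Omega$.
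   - (c) First stage: compute the $w_i$ and $c_i$ from (4), with $\Phi$ applied through (6).
   - (d) Second stage: output the pairs $\big(8w_i-4,\ \Phi(\Omega c_i)\big)$ in increasing order of $w_i$.

   END FOR

---

We can now state the main result.

**Theorem 4.1**
Let $A$ be any real symmetric matrix with $\|A\|\le1$, given with a scalar or block elimination scheme whose costs are $F$ and $N$. With probability at least $1-\varepsilon$, Algorithm 1 solves problem (1) in

$$\tilde O(F+mN)$$

bit operations. For a scalar scheme it uses only classical matrix multiplication, and its workspace, excluding the output, is $\tilde O(N)$.

*Proof*
Condition on the event of Lemma 2.1. The number of subsequent randomized calls is polynomial in $n$ and $\ell$, and each can be given failure probability $2^{-C_2\ell}$ for a large constant $C_2$. They all succeed with probability at least $1-\varepsilon/2$.

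Theorem 3.1 then provides every wanted eigenpair of the single matrix $H$ within $\varepsilon/(30n)$. By Section 2.2 this implies (1), including orthogonality between vectors from different windows.

Since $p^\omega=O(F)$, a window costs $\tilde O(F+pN)$, bisection included. There are at most $2m/p$ windows, and by (3)

$$\frac mp\,F\le F+mF^{1-1/\omega}\le F+2mN.$$

For a scalar scheme $p^2=O(F^{2/3})=O(N)$, which gives the bound on the workspace. ∎

**Remark 4.1**
The quantity $F+mN$ is the cost of solving $m$ linear systems with the same scheme. For example, Theorem 4.1 gives $\tilde O(nm)$ when the graph of $A$ is a tree, and $\tilde O(nb^2+nbm)$ when $A$ has bandwidth $b\ge1$.

## 5. MATRICES WITH SMALL SEPARATORS

Fix $\gamma\in[1/2,1)$. In this section we make the following assumption.

**(S)** The matrix $A$ has $O(n)$ nonzeros. Every subgraph of its graph with $k$ vertices can be split, in time nearly linear in $k$, by removing $O(k^\gamma)$ vertices. This leaves two nonadjacent parts, each containing at most a fixed fraction, less than one, of the $k$ vertices.

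Assumption (S) holds with $\gamma=1/2$ for planar graphs [21]. It holds with $\gamma=2/3$ for three-dimensional grids and well-shaped meshes, given the node coordinates [22].

We need a variant of generalized nested dissection [23].

**Lemma 5.1**
Under (S) one can construct, in $\tilde O(n)$ operations, a block scheme that follows the postorder of a tree of depth $O(\log n)$. Each front involves only pivots of its own node and of the ancestors of that node. Moreover, for every fixed $a\ge1$,

$$\sum_tf_t^a=\tilde O(n+n^{a\gamma}).$$

*Proof*
First, a separator of size $O(k^\gamma)$ can be balanced with respect to any chosen subset of the $k$ vertices. Repeatedly split the part containing more than half of that subset. The separator sizes are bounded by a geometric series, and the resulting parts can be grouped into two sides, each containing at most $2/3$ of the subset.

A node $t$ carries a vertex set $V_t$ and a boundary $B_t\subseteq V_t$. The root carries all vertices and has an empty boundary. If $|V_t|$ is below a large constant, $t$ is a leaf with pivot block $V_t\setminus B_t$.

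Otherwise let $S_t$ be the union of two separators of $V_t$, balanced with respect to $V_t$ and to $B_t$. It leaves four mutually nonadjacent parts $P_i$. The pivot block is $S_t\setminus B_t$, and the four children are given by

$$V_i=P_i\cup S_t,\qquad B_i=(B_t\cap P_i)\cup S_t.$$

By induction, $V_t\setminus B_t$ is the set eliminated in the subtree of $t$. It acquires no neighbors outside $V_t$, and the vertices of $B_t$ are eliminated at ancestors. The front of an internal node therefore lies in $B_t\cup S_t$, and the front of a leaf lies in $V_t$.

We have $|V_i|\le\frac34|V_t|$, which bounds the depth. We also have $\sum_i|V_i|\le|V_t|\big(1+O(|V_t|^{\gamma-1})\big)$. The product of these factors along any branch is bounded, so each level has total size $O(n)$.

Put $b=1/\gamma>1$. Then $|S_t|^b=O(|V_t|)$ and $\sum_i|B_t\cap P_i|^b\le(2/3)^{b-1}|B_t|^b$. Hence, for a constant $\beta_0<1$,

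$$\sum_i|B_i|^b\le\beta_0|B_t|^b+O(|V_t|).$$

Summing over the tree gives $\sum_tf_t^b=O(n\log n)$. The claim follows from $f_t^a\le f_t^b$ when $a\le b$, and from $\|f\|_a\le\|f\|_b$ when $a\ge b$. ∎

Thus $F=\tilde O(n^{\gamma\omega})$ and $N=\tilde O(n+n^{\gamma(\omega-1)})$, and Theorem 4.1 yields the following.

**Corollary 5.1**
Under (S), problem (1) is solved with probability at least $1-\varepsilon$ in

$$\tilde O\big(n^{\gamma\omega}+mn+mn^{\gamma(\omega-1)}\big)$$

operations. In particular, a complete eigendecomposition costs $\tilde O(n^2)$ in two cases: $\gamma=1/2$ with classical multiplication, and $\gamma=2/3$ with $\omega\le5/2$.

### 5.1. Eigenvalues and shifted systems

The first stage can be made cheaper than writing down the eigenvectors. What it stores also replaces refactorization when the shift changes.

**Theorem 5.1**
Under (S), with probability at least $1-\varepsilon$, a setup phase of

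$$\tilde O\big(n^{\gamma\omega}+mn^{\gamma(\omega-1)}\big)$$

operations computes the eigenvalues $\tilde\lambda_i$ of (1) and stores $\tilde O(n^{2\gamma}+mn^\gamma)$ bits. After it, each of the following tasks costs $\tilde O(n^{2\gamma})$:

(a) producing any column of a matrix $\tilde V$ that satisfies (1);

(b) given any $\theta\in[\lambda_{j_0+1},\lambda_{j_0+m}]$ and any unit vector $b$, finding $x$ with $\|(A-\theta I)x-b\|\le\varepsilon\|x\|$.

*Proof*
Use windows of at most $\lceil n^\gamma\rceil$ eigenvalues, and consider one containing $p$ of them. We show that its first stage costs $\tilde O(F+p^\omega)$ for a different choice of $\Omega$.

*Sampling.* Apply $\chi(H)$ to $O(\ell)$ random sign vectors. Since $\Pi_{ii}=\|\Pi e_i\|^2$, the Johnson–Lindenstrauss lemma [24] gives, with failure probability $2^{-C_2\ell}$, numbers $\pi_i$ such that

$$\tfrac12\Pi_{ii}+\tfrac1{2n}\le\pi_i\le\tfrac32\Pi_{ii}+\tfrac1n\qquad(i=1,\dots,n).$$

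This costs $\tilde O(F)$. The probabilities $q_i=\pi_i/\sum_j\pi_j$ satisfy $q_i\ge\max\{\Pi_{ii},1/n\}/(5p)$.

Draw $s=O(p\ell)$ independent indices from this distribution, and let the columns of $\Omega$ be the corresponding vectors $e_i/\sqrt{sq_i}$. If $U$ holds the eigenvectors of the window, then $U^\top\Omega\Omega^\top U$ has mean $I$. It is a sum of independent positive semidefinite terms of norm at most $5p/s$. By the matrix Chernoff bound [25], (A.2) fails with probability at most $p\,e^{-s/(40p)}$. Also $\|\Omega\|^2\le5pn$.

*Selected entries.* Let $J$ be the set of sampled indices and let $I_J$ consist of the corresponding columns of $I$. By (6) and the identity

$$H^2(H-zI)^{-1}=H+zI+z^2(H-zI)^{-1},$$

the matrices in (4) require only $J\times J$ submatrices of $H$ and of the resolvents. If $H-zI=LDL^\top$, the resolvent submatrix is $Z^\top D^{-1}Z$ with $Z=L^{-1}I_J$.

During forward substitution, the column belonging to an index is active only at the node of that index and at its ancestors. Let $s_t$ be the number of indices of $J$ eliminated in the subtree of $t$. Node $t$ then contributes $\tilde O\big((f_t+s_t)^\omega\big)$ operations to the computation of $Z$ and of $Z^\top D^{-1}Z$. On each level $\sum_t s_t\le s$, so the total is $\tilde O(F+s^\omega)$. The error analysis is that of Lemma 2.2.

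Summing over the $O(1+m/n^\gamma)$ windows gives the setup cost. For each window we store the factorizations, the matrix $\Omega$, the $w_i$ and $C=[c_1\dots c_p]$. These occupy $\tilde O(n^{2\gamma})$ bits, and (a) follows from (5).

*Shifted systems.* Move $(\theta+4)/8$ to a point $\vartheta$ that lies in one of the windows, at distance at least $\eta$ from its endpoints and from the eigenvalues of $H$. By Lemma 2.1, a move of at most $\varepsilon/24+g$ suffices. Let $\mathcal M$ be the diagonal matrix of the eigenvalues in this window, and define

$$P(\vartheta)=\sum_k\frac{\alpha_k}{\vartheta-z_k}\,(H-z_kI)^{-1}+U(\mathcal M-\vartheta I)^{-1}U^\top. \tag{7}$$

Partial fractions give

$$(H-\vartheta I)P(\vartheta)=\chi(\vartheta)I-\chi(H)+\Pi,$$

which differs from $I$ by at most $2\xi$.

Replace $U$ by the unevaluated product $\Phi\Omega C$ and $\mathcal M$ by $\operatorname{diag}(w_i)$. The resulting change is $O(n\zeta/\eta^2)$, which is made negligible by the choice of $\zeta=2^{-O(\ell)}$. Then $x=\frac18P(\vartheta)b$ is computed in $\tilde O(n^{2\gamma})$ operations. Its residual is at most $(2\varepsilon/3+8g)\|x\|$, plus an error that can be made smaller than $\varepsilon/100$. This error bound also ensures $\|x\|\ge1/4$, and (b) follows. ∎

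**Remark 5.1**
Formula (7) has the structure of the spectral preconditioners in [1]: a part built from fixed factorizations, plus a low-rank correction on a window of eigenvectors. Here the window may hold $n^\gamma$ vectors at only a polylogarithmic overhead.

For a planar graph and $\omega=2.372$, a setup of $\tilde O(n^{1.69})$ operations yields all the eigenvalues. Afterwards every shifted system with $\theta\in[\lambda_1,\lambda_n]$ is solved to small backward error in $\tilde O(n)$ operations. For $\gamma=2/3$ all the eigenvalues cost $\tilde O(n^{1.92})$.

### 5.2. Leftmost eigenpairs

When $A$ has an optimal preconditioner, the factorization term can be removed for the leftmost eigenpairs. We assume that $A$ is positive definite, that $\varepsilon\le\lambda_1$, and that the following two conditions hold.

**(P)** A system with matrix $A$ and a unit right-hand side can be solved to error $\xi\le\varepsilon$ in $n\log^{O(1)}(n/\xi)$ bit operations, with failure probability at most $\xi$.

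**(W)** For a known integer constant $d$, we have $\lambda_{dj}\ge2\lambda_j$ whenever $dj\le n$.

Condition (W) follows from two-sided Weyl bounds $\lambda_j/\lambda_1\asymp j^a$ with a fixed $a>0$. It therefore holds for matrices uniformly spectrally equivalent to the Dirichlet Laplacian on a square or cubic grid. It allows multiple eigenvalues and arbitrarily small gaps.

**Theorem 5.2**
Under (S), (P) and (W), and with $\varepsilon\le\lambda_1$, problem (1) with $j_0=0$ is solved with probability at least $1-\varepsilon$ in

$$\tilde O\big(mn+mn^{\gamma(\omega-1)}\big)$$

operations, for every $1\le m\le n$. This is $\tilde O(nm)$ if $\gamma=1/2$, and also if $\gamma=2/3$ and $\omega\le5/2$.

*Proof*
For $m\ge n^\gamma$ the claim follows from Corollary 5.1, so let $m<n^\gamma$.

Put $A'=8H-4I$. Since $\|A'-A\|\le\lambda_1/3$, the eigenvalues of $A'$ satisfy $\frac23\lambda_j\le\lambda_j'\le\frac43\lambda_j$. Systems with $A'$ are solved by Richardson iteration preconditioned with $A$, whose convergence factor is at most $1/3$.

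Apply Lemma 3.2 with

$$\Phi=\big(\tfrac\varepsilon2A'^{-1}\big)^q,\qquad p=m,\qquad r=\min\{n,d^2m\},\qquad\delta=(\varepsilon/8)^q,$$

and with $\Omega$ drawn by (K3). We have $\|\Phi\|\le1$ and $\phi_m\ge(\varepsilon/4)^q$.

Condition (W) gives $\lambda'_{r+1}\ge2\lambda'_m$ if $r<n$, so in all cases $\phi_{r+1}\le2^{-q}\phi_m$. The gaps of $A'$ are at least $8g$ and $\|A'\|\le2$, so (A.1) holds with $\rho=g\phi_m$. Therefore

$$e/\rho\le(9n+4)\,2^{-q}/g.$$

A suitable $q=O(\ell)$ gives the eigenvectors to the required accuracy, with words of $O(\ell^2)$ bits. The eigenvalues are obtained as Rayleigh quotients.

The two stages use $\tilde O(m)$ solves and $\tilde O(nm+m^\omega)$ further operations. Finally, $m^\omega\le mn^{\gamma(\omega-1)}$. ∎

## 6. COMPARISON WITH OTHER METHODS

Table I compares the cost of computing all eigenvalues and explicit eigenvectors under (S).

The second and third rows are our own operation counts, which take convergence for granted. The second row is $nF$. The third minimizes $(n/p)(F+pN+np^{\omega-1})$ over the window length $p$, with square blocks in the matrix products.

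**Table I.** Exponent of $n$ in the cost of a complete eigendecomposition, omitting logarithmic factors.

| Method | 2D, $\omega=3$ | 3D, $\omega=3$ | 2D, $\omega=2.372$ | 3D, $\omega=2.372$ |
|---|---|---|---|---|
| Dense diagonalization [10, 11] | 3 | 3 | 2.372 | 2.372 |
| One factorization per eigenpair | 5/2 | 3 | 2.186 | 2.582 |
| Slicing with explicit Rayleigh–Ritz | 9/4 | 5/2 | 2.051 | 2.158 |
| Corollary 5.1 | **2** | **7/3** | **2** | **2** |

For $\gamma=1/2$, Corollary 5.1 reads $\tilde O(n^{\omega/2}+nm)$. The second term is the size of the output. The next proposition shows that the exponent in the first term cannot be lowered, even for $m=1$, without a corresponding improvement for dense matrices.

**Proposition 6.1**
Let $G$ be symmetric of order $k$ with $\|G\|\le1$. In $\tilde O(k^2)$ operations one can build a symmetric matrix $T$ on the $k\times k\times2$ grid, with $\|T\|=O(k^4/\varepsilon)$, such that

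$$\lambda_j(G)-\varepsilon\le\lambda_j(T)\le\lambda_j(G),\qquad j=1,\dots,k.$$

This grid satisfies (S) with $\gamma=1/2$.

*Proof*
Let $X_i$ be the tree formed by row $i$ of the first layer, column $i$ of the second layer, and the vertical edge at $(i,i)$. Let $L_0$ be the Laplacian of the union of these $k$ disjoint trees. Its nonzero eigenvalues are at least $1/(2k)^2$. Let $Q$ hold the normalized indicators of the trees, which span its kernel.

Define a symmetric $\hat G$ with diagonal entries $G_{ii}$ on $X_i$, and with entry $2kG_{ij}$ on the vertical edge at $(i,j)$ for $i<j$. Then $Q^\top\hat GQ=G$ and $\|\hat G\|\le3k$. Put $T=\lceil52k^4/\varepsilon\rceil L_0+\hat G$.

The upper bound follows from $Q^\top TQ=G$. For $x=Qy+z$ with $Q^\top z=0$,

$$x^\top Tx\ge y^\top Gy-6k\|y\|\|z\|+\Big(\frac{13k^2}{\varepsilon}-3k\Big)\|z\|^2\ge y^\top(G-\varepsilon I)y+\|z\|^2,$$

which gives the lower bound. Separators are obtained by projecting a subgraph onto one layer and applying the weighted planar separator theorem [21]. ∎

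## 7. CONCLUSIONS

We have shown that consecutive eigenpairs of a sparse symmetric matrix cost no more, up to polylogarithmic factors, than the same number of linear systems solved by sparse elimination. The bound holds in finite precision and for arbitrarily clustered spectra. It is nearly optimal for the complete eigendecomposition of two-dimensional mesh matrices and, with fast matrix multiplication, of three-dimensional ones.

These are complexity results. We have not implemented the method, and the logarithmic factors in the analysis are large. The bounds bring no gain when the Cholesky factor is dense. Whether a complete eigendecomposition in nearly quadratic bit complexity is possible for every matrix with $O(n)$ nonzeros is not settled here.

## REFERENCES

1. Bergamaschi L, Martínez Á. Two-stage spectral preconditioners for iterative eigensolvers. *Numer. Linear Algebra Appl.* 2017; 24:e2084.
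2. Grimes RG, Lewis JG, Simon HD. A shifted block Lanczos algorithm for solving sparse symmetric generalized eigenproblems. *SIAM J. Matrix Anal. Appl.* 1994; 15:228–272.
3. Zhang H, Smith B, Sternberg M, Zapol P. SIPs: shift-and-invert parallel spectral transformations. *ACM Trans. Math. Software* 2007; 33(2).
4. Sakurai T, Sugiura H. A projection method for generalized eigenvalue problems using numerical integration. *J. Comput. Appl. Math.* 2003; 159:119–128.
5. Polizzi E. Density-matrix-based algorithm for solving eigenvalue problems. *Phys. Rev. B* 2009; 79:115112.
6. Nakatsukasa Y, Tropp JA. Fast and accurate randomized algorithms for linear systems and eigenvalue problems. arXiv:2111.00113.
7. Liu J, Liu Y. Real-arithmetic sketched eigensolvers for symmetric matrices. arXiv:2610.22261.
8. Dhillon IS, Parlett BN. Multiple representations to compute orthogonal eigenvectors of symmetric tridiagonal matrices. *Linear Algebra Appl.* 2004; 387:1–28.
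9. Vogel J, Xia J, Cauley S, Balakrishnan V. Superfast divide-and-conquer method and perturbation analysis for structured eigenvalue solutions. *SIAM J. Sci. Comput.* 2016; 38:A1358–A1382.
10. Banks J, Garza-Vargas J, Kulkarni A, Srivastava N. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. *Found. Comput. Math.* 2023; 23:1959–2047.
11. Shah R. Hermitian diagonalization and its discontents. *Proc. SODA* 2025.
12. Cullum JK, Willoughby RA. *Lanczos Algorithms for Large Symmetric Eigenvalue Computations.* Birkhäuser, 1985.
13. Balabanov O, Ju C, He K, Jeendgar A, Mahoney MW. Preconditioning via randomized range deflation (RandRAND). arXiv:2509.19747.
14. Gittens A, Mahoney MW. Revisiting the Nyström method for improved large-scale machine learning. *J. Mach. Learn. Res.* 2016; 17.
15. Sobczyk A, Mladenović M, Luisier M. Invariant subspaces and PCA in nearly matrix multiplication time. *Proc. NeurIPS* 2024.
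16. Damle A, Lin L, Ying L. Compressed representation of Kohn–Sham orbitals via selected columns of the density matrix. *J. Chem. Theory Comput.* 2015; 11:1463–1469.
17. Alman J, Duan R, Vassilevska Williams V, Xu Y, Xu Z, Zhou R. More asymmetry yields faster matrix multiplication. *Proc. SODA* 2025.
18. Minami N. Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. *Comm. Math. Phys.* 1996; 177:709–725.
19. Combes JM, Germinet F, Klein A. Generalized eigenvalue-counting estimates for the Anderson model. *J. Stat. Phys.* 2009; 135:201–216.
20. Cohen MB. Nearly tight oblivious subspace embeddings by trace inequalities. *Proc. SODA* 2016.
21. Lipton RJ, Tarjan RE. A separator theorem for planar graphs. *SIAM J. Appl. Math.* 1979; 36:177–189.
22. Miller GL, Teng SH, Thurston W, Vavasis SA. Geometric separators for finite-element meshes. *SIAM J. Sci. Comput.* 1998; 19:364–386.
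23. Lipton RJ, Rose DJ, Tarjan RE. Generalized nested dissection. *SIAM J. Numer. Anal.* 1979; 16:346–358.
24. Achlioptas D. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. System Sci.* 2003; 66:671–687.
25. Tropp JA. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 2012; 12:389–434.
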